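# A short proof of the risk bound for the diffusion coefficient estimated from noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary diffusion is observed at high frequency with additive i.i.d. errors. Schmisser (2012) estimates its squared diffusion coefficient by penalised least squares on block averages and bounds the risk of the adaptive estimator. We prove this bound by a second-moment computation and Lagrange interpolation. Mixing, norm equivalence, exponential inequalities and chaining are not used. The bound holds for every non-negative penalty, and a finite fourth moment replaces the sub-Gaussian condition on the errors.

**Keywords**: diffusion coefficient; least squares; noisy data; self-normalised martingale.

**Subject Classification**: primary 62G08, secondary 62M05.

## 1 Introduction

Let $(X_t)_{t\ge0}$ be a stationary solution of

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\tag{1}$$

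where the Brownian motion $W$ is independent of $X_0$. The data are

$$Y_{j\delta}=X_{j\delta}+\varepsilon_j,\qquad j=0,\dots,M,$$

with centred i.i.d. errors $\varepsilon_j$ independent of $X$. The function $\sigma^2$ is to be recovered on $A=[0,1]$ when $\delta$ is small and $M\delta$ is large.

For noisy data on a bounded time interval, Gloter and Jacod (2001) treat parametric models, while Zhang *et al.* (2005) and Jacod *et al.* (2009) estimate the integrated volatility. For exact observations over a long time, Comte *et al.* (2007) construct penalised least squares estimators. Ella-Mintsa (2026) extends these to non-compact supports, using a comparison of norms and Talagrand's inequality.

Schmisser (2012) applies the method of Comte *et al.* (2007) to averages of $p$ consecutive noisy observations. This leaves about $n$ averages, at time step $\Delta=p\delta$. Her main result, Theorem 2, bounds the risk of the adaptive estimator for $p\sim\delta^{-1/2}$. Its proof, the only one we know of, compares the empirical and $L^2$ norms by a mixing argument taken from Schmisser (2011). It then bounds all the moments of three noise terms, derives a Bernstein inequality, runs a chaining argument and sums over the models.

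Our proof starts from the following observation. The theorem restricts the dimensions of the models to $\mathscr D_n\le cn\Delta/\ln^2n$, and its conclusion has a remainder of order $\Delta$. So the variance term $\mathscr D_n/n$ of the *largest* model fits into the remainder, even after multiplication by $\ln n$. It is therefore enough to bound one expectation, on one space, up to a logarithm.

For ridge regression, such a bound follows from a log-determinant recursion. The recursion goes back to Lai and Wei (1982), and ridge versions appear in Vovk (2001), Azoury and Warmuth (2001) and Abbasi-Yadkori *et al.* (2011). Our estimator, however, has no ridge term. Chen *et al.* (2026) show that this term cannot be dropped for arbitrary predictable designs, and they dispense with it when the design has bounded conditional densities. We also use the randomness of the design, but in a different way. The observation errors keep most design points slightly apart, and on such points interpolation makes a very small ridge term harmless.

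Section 2 lists the hypotheses and Section 3 states the result. The proof occupies Section 4 and the Appendix. Beyond elementary probability and linear algebra, it uses only the Itô isometry and the Burkholder–Davis–Gundy inequality of order four.

## 2 Model and assumptions

### 2.1 Assumptions

Write $M=(n+2)p$, $N=np$ and $\Delta=p\delta$. For $0\le k\le n+1$, the block averages are

$$\bar X_{k\Delta}=\frac1p\sum_{j=1}^pX_{k\Delta+j\delta},\qquad \bar\varepsilon_k=\frac1p\sum_{j=1}^p\varepsilon_{kp+j},\qquad \bar Y_{k\Delta}=\bar X_{k\Delta}+\bar\varepsilon_k.$$

Each assumption below is implied by the one with the same number in Schmisser (2012).

**Assumption 1.** *Both $b$ and $\sigma$ are Lipschitz on $\mathbb R$.*

**Assumption 2.** *For some $\rho>0$ and $\alpha\ge1$, we have $xb(x)\le-\rho|x|^\alpha$ when $|x|$ is large.*

**Assumption 3.** *There are constants such that $0<\sigma_1^2\le\sigma^2(x)\le\sigma_0^2$ for all $x$.*

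**Assumption 4.** *The process $X$ is stationary, with marginal density $\pi(x)\propto\sigma^{-2}(x)\exp\big(2\int_0^xb/\sigma^2\big)$.*

**Assumption 5.** *The errors have a density $f$, mean zero, variance $\tau^2$ and a finite fourth moment.*

**Assumption 6.** *On $A$, the common density of the variables $\bar Y_{k\Delta}$ is at most $\tilde\pi_1$, a constant free of $p$ and $\delta$.*

We use three immediate consequences. First, $\pi$ decays at least exponentially, so $\mathbb E\,b^4(X_0)<\infty$. Second, $\sigma^2$ is Lipschitz. Third, $W_t=\int_0^t\sigma^{-1}(X_s)(dX_s-b(X_s)ds)$ is a function of $X$, so the errors are independent of $(X_0,W)$.

### 2.2 Approximation spaces

Fix a degree $r$, and let $g_r$ be the $(r+1)$-fold convolution of $\mathbb 1_{[0,1]}$. The spline space $S_m$ is spanned by the functions $g_r(2^mx-k)\mathbb 1_A(x)$, $-r\le k<2^m$, and has dimension $D_m=2^m+r$. The models are indexed by $\mathscr M_n=\{m\ge 0:D_m\le\mathscr D_n\}$, assumed non-empty.

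**Assumption 7.** *We have $n\ge2$, $\Delta\le1$ and, for some constant $c$,*

$$\mathscr D_n\le\frac{cn\Delta}{\ln^2n}.$$

Let $K=2^{\max\mathscr M_n}\le\mathscr D_n$, and partition $A$ into intervals $I_1,\dots,I_K$ of equal length. Let $\mathscr P$ be the space of functions that vanish outside $A$ and are polynomials of degree at most $r$ on each $I_j$. The only property of splines that we need is

$$S_m\subset\mathscr P\qquad\text{for all }m\in\mathscr M_n.$$

For $r=0$ this holds up to the values at the knots, which the variables $\bar Y_{k\Delta}$ avoid almost surely.

## 3 Estimation

### 3.1 Notations

For $1\le k\le n$, the design points and responses are

$$x_k=\bar Y_{(k-1)\Delta},\qquad T_k=\frac3{2\Delta}\Big[(\bar Y_{(k+1)\Delta}-\bar Y_{k\Delta})^2-\frac{2\hat\tau^2}p\Big],$$

where $\hat\tau^2=\frac1{2N}\sum_{j=1}^N(Y_{(j+1)\delta}-Y_{j\delta})^2$. The contrast and the empirical norm are

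$$\gamma_n(t)=\frac1n\sum_{k=1}^n(T_k-t(x_k))^2,\qquad\|t\|_n^2=\frac1n\sum_{k=1}^nt^2(x_k).$$

Given a penalty $pen$, take any minimisers

$$\hat\sigma_m^2\in\arg\min_{t\in S_m}\gamma_n(t),\qquad\hat m\in\arg\min_{m\in\mathscr M_n}\{\gamma_n(\hat\sigma_m^2)+pen(m)\}.$$

Put $\sigma_A^2=\sigma^2\mathbb 1_A$, and let $\sigma_m^2$ be its $L^2$ projection on $S_m$. We write $p\asymp\delta^{-a}$ when $p\delta^a$ stays between two positive constants. The letter $C$ denotes constants that may depend on these two constants and on $a,b,\sigma,f,r,c$, but not on $n,p,\delta,m$ or the penalty.

### 3.2 Adaptive estimation

**Theorem 1.** *Let Assumptions 1–7 hold, and let $p\asymp\delta^{-a}$ with $1/2\le a<1$. For every non-negative penalty,*

$$\mathbb E\|\hat\sigma_{\hat m}^2-\sigma_A^2\|_n^2\le\min_{m\in\mathscr M_n}\Big\{3\tilde\pi_1\|\sigma_m^2-\sigma_A^2\|_{L^2}^2+2\,pen(m)\Big\}+C\delta^{1-a}.$$

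Theorem 2 of Schmisser (2012) is the bound

$$\mathbb E\|\hat\sigma_{\hat m}^2-\sigma_A^2\|_n^2\le C\inf_{m\in\mathscr M_n}\Big\{\|\sigma_m^2-\sigma_A^2\|_{L^2}^2+pen(m)\Big\}+\frac Cn+C'\delta^{1/2}.$$

It is stated for $p\sim\delta^{-1/2}$, errors satisfying a sub-Gaussian moment condition with parameter $\upsilon$, and $pen(m)\ge\kappa D_m(\sigma_0^2+\upsilon^2/(p\Delta))^2/n$. It is thus contained in the case $a=1/2$, with any $\kappa\ge0$. (Her statement prints $\hat\sigma_m^2$ inside the infimum. Since $\sigma_m^2$ is the element of $S_m$ closest to $\sigma_A^2$, that reading follows too.)

*Remark 1.* The case $a=2/3$ contains her Theorem 3, which drops the sub-Gaussian condition at the price of a remainder $\delta^{1/3}$. The case $a=1/2$ shows that this loss is unnecessary. In particular, it covers Laplace errors.

*Remark 2.* The choice $pen=0$ is allowed. Under Assumption 7, a bound with remainder $\Delta$ therefore does not distinguish the selected model from the largest one. The noise-free theorem of Comte *et al.* (2007) has the smaller remainder $\Delta^2+1/n$, and our argument does not give it.

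### 3.3 Estimation with fixed $m$

**Corollary 1.** *Under the hypotheses of Theorem 1, for every $m\in\mathscr M_n$,*

$$\mathbb E\|\hat\sigma_m^2-\sigma_A^2\|_n^2\le3\tilde\pi_1\|\sigma_m^2-\sigma_A^2\|_{L^2}^2+C\delta^{1-a}.$$

For $a=1/2$ this gives Corollary 1 of Schmisser (2012), with the same leading constant. Her non-adaptive Theorem 1 also allows other block sizes, for instance $p\Delta\to0$. These do not occur in her adaptive theorems and are not treated here.

## 4 Proofs

We work under the hypotheses of Theorem 1. Since $p\Delta\asymp\delta^{1-2a}\ge1$, we have $1/p\le C\Delta$. Since $\mathscr D_n\ge1$, Assumption 7 gives $1/\Delta\le Cn$, so $p\asymp\Delta^{-a/(1-a)}$ is at most polynomial in $n$. Thus

$$\Delta\asymp\delta^{1-a},\qquad\frac1p\le C\Delta,\qquad\frac{\mathscr D_n\ln(np)}n\le C\Delta.\tag{2}$$

Transposition is denoted by $*$ and the Euclidean norm by $|\cdot|$.

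### 4.1 Preliminary results

Let $\mathscr G_k$ be the $\sigma$-field generated by $X_0$, $(W_s)_{s\le k\Delta}$ and $(\varepsilon_j)_{j\le kp}$. Then $x_k$ is $\mathscr G_k$-measurable. The first lemma is a condensed form of Schmisser's regression equation, and is proved in the Appendix.

**Lemma 1.** *We have $T_k=\sigma^2(x_k)+U_k+R_k$, where $U_k$ is $\mathscr G_{k+2}$-measurable and, for a constant $v\le C$,*

$$\mathbb E(U_k\mid\mathscr G_k)=0,\qquad\mathbb E(U_k^2\mid\mathscr G_k)\le v,\qquad\mathbb E R_k^2\le C\Delta.$$

The second lemma is the recursion of Lai and Wei (1982), taken in steps of two.

**Lemma 2.** *Let $\phi_k\in\mathbb R^d$ be $\mathscr G_k$-measurable, with $|\phi_k|^2\le B$ for a deterministic $B$. Set $H=\sum_{k=1}^nU_k\phi_k$ and $V=\mathrm{Id}+\sum_{k=1}^n\phi_k\phi_k^*$. Then*

$$\mathbb E(H^*V^{-1}H)\le2vd\ln(1+nB).$$

*Proof.* Define

$$V_k=\mathrm{Id}+\sum_{1\le l\le k}\phi_l\phi_l^*,\qquad H_k=H_{k-2}+U_k\phi_k,\qquad Q_k=H_k^*V_k^{-1}H_k,$$

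with $H_{-1}=H_0=0$. As $H_{k-2}$, $\phi_k$ and $V_k$ are $\mathscr G_k$-measurable, the cross term in $Q_k$ has conditional mean zero. Also $V_k^{-1}\le V_{k-2}^{-1}$ as quadratic forms. Hence

$$\mathbb E(Q_k\mid\mathscr G_k)\le Q_{k-2}+v\,\phi_k^*V_k^{-1}\phi_k.$$

Taking determinants in $V_{k-1}=V_k-\phi_k\phi_k^*$ gives

$$\phi_k^*V_k^{-1}\phi_k=1-\frac{\det V_{k-1}}{\det V_k}\le\ln\frac{\det V_k}{\det V_{k-1}}.$$

Take expectations and sum over $k$. Since the eigenvalues of $V$ are at most $1+nB$,

$$\mathbb E(Q_n+Q_{n-1})\le v\,\mathbb E\ln\det V\le vd\ln(1+nB).$$

Finally, $H=H_n+H_{n-1}$, so $H^*V^{-1}H\le2Q_n+2Q_{n-1}$. □

Next we select design points that are separated. Put

$$h=\frac1{np^3},\qquad J=\{k\in\{1,\dots,n\}:\ |x_k-x_l|\ge h\text{ for all }1\le l<k\}.$$

The points indexed by $J$ are at mutual distance at least $h$, and $\{k\in J\}\in\mathscr G_k$.

**Lemma 3.** *For every $k$, $\mathbb P(k\notin J)\le C/p$.*

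*Proof.* As in classical proofs of local limit theorems, we isolate a bounded part of the density. Choose $L$ such that $\mathbb P(f(\varepsilon_1)>L)\le1/2$.

Let $F$ be a Borel set of Lebesgue measure $\lambda$, and let $1\le j\le p$. Given the other errors, the condition $\bar\varepsilon_0\in F$ confines $\varepsilon_j$ to a set of measure $p\lambda$. Therefore

$$\mathbb P(\bar\varepsilon_0\in F)\le2^{-p}+\sum_{j=1}^p\mathbb P\big(\bar\varepsilon_0\in F,\ f(\varepsilon_j)\le L\big)\le2^{-p}+Lp^2\lambda.$$

Now $x_k=\bar X_{(k-1)\Delta}+\bar\varepsilon_{k-1}$, and $\bar\varepsilon_{k-1}$ is a copy of $\bar\varepsilon_0$ independent of $(X,x_1,\dots,x_{k-1})$. Given these variables, the event $k\notin J$ confines $\bar\varepsilon_{k-1}$ to a set of measure at most $2nh=2/p^3$. Hence $\mathbb P(k\notin J)\le2^{-p}+2L/p$. □

Let $d=(r+1)K$ and $\Lambda=\sqrt{r+1}\,(2/h)^r$, and define

$$\Phi(x)=\Lambda\big(x^i\mathbb 1_{I_j}(x)\big)_{0\le i\le r,\ 1\le j\le K}\in\mathbb R^d.$$

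**Lemma 4.** *For every realisation of the design and every $t\in\mathscr P$, there is $\theta\in\mathbb R^d$ such that*

$$\theta^*\Phi(x_k)=t(x_k)\ \text{ for all }k\in J,\qquad|\theta|^2\le\sum_{k\in J}t^2(x_k).$$

*Proof.* Fix $j$ and consider the points $x_k\in I_j$ with $k\in J$. Take all of them as nodes if there are at most $r+1$, and take any $r+1$ of them otherwise. With $y$ and $z$ running over the nodes, the Lagrange polynomial

$$P_j(x)=\sum_zt(z)\prod_{y\ne z}\frac{x-y}{z-y}$$

agrees with $t$ at all the points considered. Indeed, either they are all nodes, or there are $r+1$ nodes and $P_j=t$ on $I_j$.

The sum of the absolute values of the coefficients is a submultiplicative norm on polynomials. Each product above has at most $r$ factors, each of norm at most $2/h$. So the coefficient vector of $P_j$ has Euclidean norm at most

$$(2/h)^r\sum_z|t(z)|\le\Lambda\Big(\sum_zt^2(z)\Big)^{1/2}.$$

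Concatenate these vectors over $j$ and divide by $\Lambda$ to obtain $\theta$. At points outside $A$, both $t$ and $\Phi$ vanish. □

### 4.2 Proof of Theorem 1

Set $\nu_n(t)=\frac1n\sum_{k=1}^n(U_k+R_k)\,t(x_k)$. We first bound $\nu_n$ on the whole of $\mathscr P$.

Apply Lemma 2 with $\phi_k=\Phi(x_k)\mathbb 1_{k\in J}$ and $B=(r+1)\Lambda^2$. Note that $\ln(1+nB)\le C\ln(np)$. For $t\in\mathscr P$, the vector $\theta$ of Lemma 4 satisfies

$$\sum_{k\in J}U_kt(x_k)=\theta^*H,\qquad\theta^*V\theta=|\theta|^2+\sum_{k\in J}t^2(x_k)\le2n\|t\|_n^2.$$

We have $(\theta^*H)^2\le(\theta^*V\theta)(H^*V^{-1}H)$, and

$$n\nu_n(t)=\theta^*H+\sum_{k\notin J}U_kt(x_k)+\sum_{k=1}^nR_kt(x_k).$$

Applying the Cauchy–Schwarz inequality to the last two sums as well, we get, for all $t\in\mathscr P$ simultaneously,

$$|\nu_n(t)|\le Z\|t\|_n,\qquad Z^2:=\frac3n\Big(2H^*V^{-1}H+\sum_{k\notin J}U_k^2+\sum_{k=1}^nR_k^2\Big).\tag{3}$$

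Since $\{k\notin J\}\in\mathscr G_k$, we have $\mathbb E(U_k^2\mathbb 1_{k\notin J})\le v\,\mathbb P(k\notin J)$. Lemmas 1–3 and (2) now give

$$\mathbb EZ^2\le C\Big(\frac{\mathscr D_n\ln(np)}n+\frac1p+\Delta\Big)\le C\delta^{1-a}.\tag{4}$$

We finish with the usual least squares comparison. Fix $m\in\mathscr M_n$. Since $pen(\hat m)\ge0$,

$$\gamma_n(\hat\sigma_{\hat m}^2)\le\gamma_n(\sigma_m^2)+pen(m).\tag{5}$$

For $t$ vanishing outside $A$, the contrast $\gamma_n(t)$ equals $\|t-\sigma_A^2\|_n^2-2\nu_n(t)$ plus a quantity free of $t$. Write $u=\|\hat\sigma_{\hat m}^2-\sigma_A^2\|_n$ and $u_m=\|\sigma_m^2-\sigma_A^2\|_n$. As $\hat\sigma_{\hat m}^2-\sigma_m^2\in\mathscr P$, inequalities (3) and (5) yield

$$u^2\le u_m^2+pen(m)+2Z(u+u_m)\le\tfrac12u^2+\tfrac32u_m^2+pen(m)+4Z^2.$$

Hence

$$u^2\le3u_m^2+2\,pen(m)+8Z^2.$$

By Assumption 6, $\mathbb Eu_m^2\le\tilde\pi_1\|\sigma_m^2-\sigma_A^2\|_{L^2}^2$. Take expectations, use (4) and minimise over $m$. □

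### 4.3 Proof of Corollary 1

The estimator $\hat\sigma_m^2$ belongs to $\mathscr P$ and satisfies (5) with $0$ in place of $pen(m)$. The argument following (5) applies unchanged. □

## A Proof of Lemma 1

Here $\|\cdot\|_2$ and $\|\cdot\|_4$ are the norms of $L^2(\mathbb P)$ and $L^4(\mathbb P)$. The process $W$ remains a Brownian motion when its filtration is enlarged by $X_0$ and the errors. We use the Burkholder–Davis–Gundy inequality in the following form: if $\psi$ is progressively measurable and $|\psi|\le\sigma_0$, then the fourth moment of $\int_s^t\psi\,dW$, given the past at time $s$, is at most $C\sigma_0^4(t-s)^2$. Together with (1) and $\|b(X_s)\|_4\le C$, this gives

$$\|X_t-X_s\|_4\le C|t-s|^{1/2}\qquad\text{for }|t-s|\le3.\tag{6}$$

**Decomposition.** Fix $k$ and let

$$w=\frac1p\sum_{j=1}^p\mathbb 1_{(k\Delta+j\delta,\,(k+1)\Delta+j\delta]}.$$

This function is supported in $[k\Delta,(k+2)\Delta]$. Its non-zero values are $\frac1p,\frac2p,\dots,1,\dots,\frac2p,\frac1p$, on consecutive intervals of length $\delta$. Summing their squares,

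$$\int w^2(s)\,ds=\frac{2\Delta}3\Big(1+\frac1{2p^2}\Big).\tag{7}$$

By (1), $\bar Y_{(k+1)\Delta}-\bar Y_{k\Delta}=\beta+\xi$, where

$$\beta=\int w(s)b(X_s)\,ds,\qquad\xi=\int w(s)\sigma(X_s)\,dW_s+\bar\varepsilon_{k+1}-\bar\varepsilon_k.$$

Define

$$U_k=\frac3{2\Delta}\big(\xi^2-\mathbb E(\xi^2\mid\mathscr G_k)\big),\qquad R_k=T_k-\sigma^2(x_k)-U_k.$$

**The centred term.** Clearly $U_k$ is $\mathscr G_{k+2}$-measurable and $\mathbb E(U_k\mid\mathscr G_k)=0$. The difference $\bar\varepsilon_{k+1}-\bar\varepsilon_k$ is centred and independent of $(\mathscr G_k,W)$. It has variance $2\tau^2/p$, and expanding the fourth power shows that its fourth moment is at most $C/p^2$. By (2),

$$\mathbb E(\xi^4\mid\mathscr G_k)\le C(\Delta^2+p^{-2})\le C\Delta^2.\tag{8}$$

Hence $\mathbb E(U_k^2\mid\mathscr G_k)\le C$.

**The remainder.** The Itô isometry gives

$$\mathbb E(\xi^2\mid\mathscr G_k)=\mathbb E\Big(\int w^2(s)\sigma^2(X_s)\,ds\,\Big|\,\mathscr G_k\Big)+\frac{2\tau^2}p.$$

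With (7), it follows that

$$R_k=\frac{3\beta(\beta+2\xi)}{2\Delta}+\frac3{2\Delta}\mathbb E\Big(\int w^2(s)\big[\sigma^2(X_s)-\sigma^2(x_k)\big]ds\,\Big|\,\mathscr G_k\Big)+\frac{\sigma^2(x_k)}{2p^2}+\frac{3(\tau^2-\hat\tau^2)}{p\Delta}.$$

We check that each of the four terms has $L^2$ norm at most $C\Delta^{1/2}$.

**(i)** Minkowski's inequality gives $\|\beta\|_4\le C\Delta$, and (8) gives $\|\xi\|_4\le C\Delta^{1/2}$. Apply Hölder's inequality.

**(ii)** For $s$ in the support of $w$, (6) and (2) give

$$\|X_s-x_k\|_2\le C\Delta^{1/2}+\tau p^{-1/2}\le C\Delta^{1/2}.$$

The bound follows because $\sigma^2$ is Lipschitz, $\int w^2\le\Delta$, and conditional expectation contracts $L^2$.

**(iii)** The third term is at most $\sigma_0^2/(2p^2)\le C\Delta^2$.

**(iv)** With $e_j=\varepsilon_{j+1}-\varepsilon_j$ and $\zeta_j=X_{(j+1)\delta}-X_{j\delta}$,

$$\hat\tau^2-\tau^2=\frac1{2N}\sum_{j=1}^N(e_j^2-2\tau^2)+\frac1{2N}\sum_{j=1}^N\zeta_j(\zeta_j+2e_j).$$

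The terms of the first sum are centred, have bounded variance, and are independent when their indices differ by at least two. Each term of the second sum has $L^2$ norm at most $C\delta^{1/2}$, by (6) and Hölder's inequality. Since $N\ge p$ and $\delta\le\Delta$, (2) gives

$$\|\hat\tau^2-\tau^2\|_2\le C(N^{-1/2}+\delta^{1/2})\le C\Delta^{1/2}.$$

Finally, $1/(p\Delta)\le C$ by (2).

Thus $\mathbb ER_k^2\le C\Delta$. □
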